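# On the Consistency of Bayesian Adaptive Testing under Arbitrary Monotone Item Response Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wei, and Chen (2024) studied the consistency of Bayesian adaptive testing under the Rasch model with bounded abilities and bounded difficulties. This study removes both bounds and allows arbitrary nondecreasing response curves. For any item selection method, we prove a finite-sample contraction inequality that is uniform over stopping rules. For logistic models with bounded discriminations, we show that the posterior is consistent exactly when the test information diverges. Our main result concerns the method that minimizes the expected posterior variance. It is strongly consistent at every ability, for every full-support prior with finite variance and every monotone item bank that identifies the ability. Counterexamples show that this conclusion fails if the variance reduction is maximized only up to a constant factor, and that it fails for the mutual information criterion.

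## 1 Introduction

Computerized adaptive testing (CAT) uses an item response model to choose each question in the light of earlier answers. Bayesian methods suit this task because the posterior supplies an ability estimate and a selection criterion from the first item onward. Since scores are reported to individuals, these methods should recover the ability of every test-taker.

Yang, Wei, and Chen (2024) address this question for the Rasch model, assuming that the parameter space and the difficulties are bounded. Their Theorem 1 gives $\sqrt J$-contraction of the posterior after $J$ items chosen in advance. Their Theorem 2 states that the posterior mean and median converge in probability under adaptive selection. The latter is derived by conditioning on the whole sequence of difficulties. That conditioning changes the law of the responses, because later difficulties can reveal earlier answers, so the adaptive case needs a different argument.

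Further obstacles arise beyond the Rasch model. With guessing, the likelihood can be multimodal. With unbounded discriminations, abilities close to the truth need not be close to it in Kullback–Leibler divergence, which the usual consistency proofs require. Arguments that average over the prior avoid these obstacles, but they leave an unspecified null set of abilities at which the test may fail.

This study obtains guarantees at every ability from monotonicity. Theorem 1 gives almost sure consistency and a contraction bound with Gaussian tails under any selection method. Theorem 2 replaces boundedness by a necessary and sufficient condition, which for Rasch difficulties $B_j$ reads $\sum_j e^{-|B_j|}=\infty$. Theorem 3, our main result, treats the decision-theoretical method of Yang et al. under squared loss. That method is consistent at every ability whenever the bank permits consistent estimation at all. The curves may be discontinuous, partly flat, or arbitrarily steep.

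### 1.1 Literature Review

Selection by expected posterior variance goes back to Owen (1975) and van der Linden (1998). For maximum likelihood, Chang and Ying (2009) proved strong consistency and asymptotic normality under information-based designs. In the two- and three-parameter logistic models they confine the discriminations to a compact subset of $(0,\infty)$, and they exhibit inconsistency with unbounded discriminations. Li and Zhao (2024) and Lee and Li (2026) developed multidimensional maximum likelihood theory. The latter assume a compact parameter space and bounded item parameters.

The closest Bayesian result is due to Kujala (2016), who built on Paninski (2005). He assumes a compact parameter space and equicontinuous log-likelihoods. He proves that designs attaining a fixed fraction of the largest mutual information are consistent at prior-almost every parameter, and he obtains asymptotic normality under smoothness conditions. Bect, Bachoc, and Ginsbourger (2019) prove consistency of uncertainty reduction under the prior law for Gaussian processes. Du, Nair, and Janson (2025) give Bernstein–von Mises theorems for adaptive Gaussian linear models and exponential-family bandits, and Jayasinghe et al. (2026) do so for the Bradley–Terry model. First-order optimality of one-step variance reduction appears in *Adaptive Measurement via Posterior Variance Minimization* (2025), and our Corollary 1 is a statement of that known type. To our knowledge, consistency at every ability over arbitrary monotone banks is new.

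Several of our tools are borrowed. Monotone likelihood ratios are known to yield supermartingales under one-sided hypotheses (see Grünwald & Koolen, 2025). Walker (2004) used square roots of integrated likelihoods, and the division into shells is standard (Ghosal & van der Vaart, 2007). Frazier, Henderson, and Waeber (2019) used supermartingales to study probabilistic bisection at a fixed root. The necessity part of Theorem 2 is in the spirit of Kakutani (1948). The main new step is a comparison of the items that the variance criterion selects at different times.

Section 2 introduces the model. Section 3 treats arbitrary selection methods, and Section 4 treats the decision-theoretical method. Section 5 presents counterexamples, and Section 6 concludes. Technical proofs are in the Appendix.

## 2 Model and existing adaptive methods

### 2.1 Model Setup

The ability $\theta$ lies in a nondegenerate closed interval $\Theta$, possibly $\mathbb R$. An item $b$ in the bank $\mathcal B$ is answered correctly with known probability $p_b(\theta)$, jointly measurable in $(b,\theta)$. Two assumptions hold throughout.

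**Assumption 1.** Each $p_b:\Theta\to(0,1)$ is nondecreasing.

**Assumption 2.** The prior $\Pi$ has support $\Theta$.

With $G(t)=e^t/(1+e^t)$, Assumption 1 covers the four-parameter logistic curves
$$p(\theta)=\tau_0+(\tau_1-\tau_0)\,G(\alpha(\theta-\beta)),\qquad 0\le\tau_0<\tau_1\le1,\quad \alpha>0. \tag{1}$$
The Rasch model is the case $\tau_0=0$ and $\tau_1=\alpha=1$.

A selection method draws the $j$th item $B_j$ from a distribution that depends only on earlier items and responses. Let $X_j\in\{0,1\}$ be the response, $p_j=p_{B_j}$, and $\mathcal F_J=\sigma(B_1,X_1,\dots,B_J,X_J,B_{J+1})$. Under ability $\theta$, we have $P_\theta(X_j=1\mid\mathcal F_{j-1})=p_j(\theta)$. The selection probabilities cancel in Bayes' formula, so the posterior is
$$\Pi_J(d\theta)\propto L_J(\theta)\,\Pi(d\theta),\qquad L_J(\theta)=\prod_{j\le J}p_j(\theta)^{X_j}(1-p_j(\theta))^{1-X_j}.$$

We fix an arbitrary true ability $\theta_0\in\Theta$. Probabilities refer to $P_{\theta_0}$ unless stated otherwise. We write $\mu(f)=\int f\,d\mu$ and use $\Rightarrow$ for weak convergence. The reflection $\theta\mapsto-\theta$, $X\mapsto1-X$ preserves the model, so every statement about abilities above $\theta_0$ has a mirror image below it.

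### 2.2 The decision-theoretical item selection method

Under squared loss, the method of Yang et al. (2024, Section 3) minimizes the expected posterior variance after the next response. If the current posterior is $\mu$, an item with curve $p$ reduces the variance in expectation by the *gain*
$$\Gamma(\mu,p)=\frac{\operatorname{Cov}_\mu(\theta,p)^2}{\mu(p)(1-\mu(p))}=\frac{1-\mu(p)}{\mu(p)}\,(m^0-m)^2. \tag{2}$$
Here $m$ is the mean of $\mu$, and $m^0$ is the updated mean after a wrong response.

Put $\Gamma_J^*=\sup_{b\in\mathcal B}\Gamma(\Pi_J,p_b)$. We call a method *greedy* if
$$\Gamma(\Pi_J,p_{J+1})\ge\gamma_J\,\Gamma_J^*\quad\text{for constants }\gamma_J\to1. \tag{3}$$
This includes exact maximization with any tie-breaking, and it also covers banks in which the supremum is not attained. In (3), each item type remains available after use.

## 3 Consistency under an Arbitrary Item Selection Method

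Our approach is to compare two sets of abilities lying on the same side of the truth. We use the following notation.

- For $u,v\in(0,1)$, $d(u,v)=-\log\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)$.
- For $s,t\in\Theta$ and $J\le\infty$, $D_J(s,t)=\sum_{j\le J}d(p_j(s),p_j(t))$.

With $\varphi(u)=\arcsin\sqrt u$, we have
$$d(u,v)=-\log\cos(\varphi(v)-\varphi(u))\ \ge\ \tfrac12(\varphi(v)-\varphi(u))^2\ \ge\ \tfrac12(v-u)^2. \tag{4}$$
Recall that a nonnegative supermartingale $(Y_J)$ converges almost surely to a finite limit and satisfies Ville's inequality $P(\sup_JY_J\ge y)\le EY_0/y$.

**Lemma 1.** *Let $\theta_0<s\le t$ be points of $\Theta$. Let $\mu$ and $\nu$ be nonzero finite measures on $[\theta_0,s]$ and $\Theta\cap[t,\infty)$, respectively. Define*
$$R_J=\frac{\nu(L_J)}{\mu(L_J)},\qquad u_j=\frac{\mu(p_jL_{j-1})}{\mu(L_{j-1})},\qquad v_j=\frac{\nu(p_jL_{j-1})}{\nu(L_{j-1})}.$$
*Then $R_J$ and $\sqrt{R_J}\exp\{\sum_{j\le J}d(u_j,v_j)\}$ are supermartingales, and $\sum_{j\le J}d(u_j,v_j)\ge D_J(s,t)$.*

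*Proof.* Monotonicity gives $p_j(\theta_0)\le u_j\le p_j(s)\le p_j(t)\le v_j$. The last claim follows from the identity in (4).

The ratio $R_j/R_{j-1}$ equals $v_j/u_j\ge1$ if $X_j=1$, and $(1-v_j)/(1-u_j)\le1$ otherwise. Replacing the success probability $p_j(\theta_0)$ by $u_j$ can therefore only increase the conditional means of this ratio and of its square root. After the replacement, these means are $1$ and $e^{-d(u_j,v_j)}$. ∎

**Theorem 1.** *The following hold for every selection method, with $\sup\emptyset=0$.*

*(a) For $\theta_0<s<t$ in $\Theta$, any Borel set $C\subset[t,\infty)$, and any $h\ge0$,*
$$E\sup_{J:\,D_J(s,t)\ge h}\Pi_J(C)\le2\sqrt{\frac{\Pi(C)}{\Pi([\theta_0,s])}}\;e^{-h}.$$

*(b) Almost surely on the event that $D_\infty(s,t)=\infty$ for all $s<t$, we have $\Pi_J\Rightarrow\delta_{\theta_0}$. On this event the posterior median converges to $\theta_0$, and so does the posterior mean if $\Pi(|\theta|)<\infty$.*

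*(c) Suppose that on $U=\Theta\cap[\theta_0-\ell,\theta_0+\ell]$ the prior has a density between $\pi_0>0$ and $\pi_1<\infty$. Put*
$$\kappa=\frac{\max(\pi_1,1/\ell)}{\pi_0},\qquad \Lambda_J=\inf_{s<t\text{ in }U}\frac{D_J(s,t)}{(t-s)^2}.$$
*Then, for $\lambda>0$ and $2\le M\le\ell\sqrt\lambda$,*
$$E\sup_{J:\,\Lambda_J\ge\lambda}\Pi_J\Big(|\theta-\theta_0|\ge\frac M{\sqrt\lambda}\Big)\le5\sqrt{\kappa(M+1)}\;e^{-(M-1)^2}.$$

*Proof.* (a) We may assume $\Pi(C)>0$. Apply Lemma 1 to the restrictions of $\Pi$ to $[\theta_0,s]$ and $C$. The variable $Y=\sup_J\sqrt{R_J}\,e^{D_J(s,t)}$ satisfies $P(Y\ge y)\le\sqrt{R_0}/y$. Whenever $D_J(s,t)\ge h$, we have $\Pi_J(C)\le\min(1,Y^2e^{-2h})$. The expectation of this bound is at most $\int_0^1\sqrt{R_0}\,e^{-h}u^{-1/2}du=2\sqrt{R_0}\,e^{-h}$.

(b) Take $C=[t,\infty)$. Since $Y<\infty$ almost surely, $\Pi_J(C)\le R_J\to0$ on the stated event. Let $s,t$ range over the rationals and use reflection. This gives weak convergence, and hence convergence of the median. For the mean, repeat the argument with $\nu(d\theta)=(1+|\theta|)1_C\,\Pi(d\theta)$.

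(c) Put $r=\lambda^{-1/2}$, $s=\theta_0+r$, $t_k=\theta_0+(M+k)r$, and $k^*=\lfloor\ell/r-M\rfloor$. Partition $[t_0,\infty)$ into $C_k=[t_k,t_{k+1})$ for $k<k^*$ and $C_{k^*}=[t_{k^*},\infty)$. Sets with $t_k\notin\Theta$ have no mass.

For every remaining set, $s$ and $t_k$ belong to $U$. Thus $\Lambda_J\ge\lambda$ implies $D_J(s,t_k)\ge(M+k-1)^2$. The ratio $\Pi(C_k)/\Pi([\theta_0,s])$ is at most $\pi_1/\pi_0$ for $k<k^*$ and at most $1/(\pi_0r)$ for $k=k^*$. In both cases it is at most $\kappa(M+k+1)$. By (a) and reflection, the expectation is at most
$$4\sum_{k\ge0}\sqrt{\kappa(M+k+1)}\,e^{-(M+k-1)^2}\le4\sqrt{\kappa(M+1)}\,e^{-(M-1)^2}\sum_{k\ge0}e^{k/6-3k}.$$
The last sum is less than $5/4$. ∎

For smooth curves, the condition in (b) becomes exact. Call the bank *regular* if every $p_b$ has a positive continuous derivative and, for one constant $K$, all the functions $\log p_b$, $\log(1-p_b)$, and $\log p_b'$ are $K$-Lipschitz. Any bank of curves (1) with $\alpha\le K$ is regular, with no restriction on the other parameters.

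Define the item information and the test information by
$$i_b=\frac{(p_b')^2}{p_b(1-p_b)},\qquad I_J=\sum_{j\le J}i_{B_j}(\theta_0).$$
In a regular bank, $\log i_b$ is $4K$-Lipschitz and $(\varphi\circ p_b)'=\sqrt{i_b}/2$. Hence (4) gives
$$D_J(s,t)\ge\tfrac18e^{-4K\delta}I_J\,(t-s)^2\qquad\text{if }|s-\theta_0|,\,|t-\theta_0|\le\delta. \tag{5}$$

**Lemma 2.** *Suppose the bank is regular. Let $Z_J(\theta)=L_J(\theta)/L_J(\theta_0)$ and $W_J=\exp(\delta^2e^{4K\delta}I_J)$. If $|\theta-\theta_0|\le\delta$, then $\inf_JZ_J(\theta)W_J>0$ almost surely. If $A\subset[\theta_0-\delta,\theta_0+\delta]$ and $\Pi(A)>0$, then $\inf_J\Pi_J(A)W_J>0$ almost surely.*

*Proof.* Regularity gives
$$E\Big[\frac{Z_{j-1}(\theta)}{Z_j(\theta)}\,\Big|\,\mathcal F_{j-1}\Big]=1+\frac{(p_j(\theta)-p_j(\theta_0))^2}{p_j(\theta)(1-p_j(\theta))}\le\frac{W_j}{W_{j-1}}.$$
Thus $1/(Z_J(\theta)W_J)$ and $\Pi(1_A/Z_J)/W_J$ are supermartingales and have almost surely bounded paths. So does the martingale $\Pi(Z_J)$. Finally, $\Pi_J(A)=\Pi(1_AZ_J)/\Pi(Z_J)$, and the Cauchy–Schwarz inequality gives $\Pi(1_AZ_J)\ge\Pi(A)^2/\Pi(1_A/Z_J)$. ∎

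**Theorem 2.** *For a regular bank and any selection method, the events $\{\Pi_J\Rightarrow\delta_{\theta_0}\}$ and $\{I_\infty=\infty\}$ coincide almost surely. If $P(I_\infty<\infty)>0$, no estimator is consistent in probability both at $\theta_0$ and at another ability.*

*Proof.* On $\{I_\infty=\infty\}$, apply (5) and Theorem 1(b). On $\{I_\infty<\infty\}$, apply Lemma 2 to a bounded set $A$ of positive prior mass at positive distance from $\theta_0$.

Now suppose $\hat\theta_J$ is consistent at $\theta_0$ and at $\theta_1\ne\theta_0$. Let $E_J=\{|\hat\theta_J-\theta_0|<|\theta_1-\theta_0|/2\}$ and $\xi=\inf_JZ_J(\theta_1)\le1$. Then $P(E_J)\to1$, while $E[\xi1_{E_J}]\le P_{\theta_1}(E_J)\to0$. Hence $\xi=0$ almost surely, and Lemma 2 forces $I_\infty=\infty$ almost surely. ∎

In the Rasch model, an item of difficulty $b$ has $\frac14e^{-|\theta_0-b|}\le i_b(\theta_0)\le e^{-|\theta_0-b|}$. The posterior is therefore consistent exactly on the event
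$$\sum_je^{-|B_j|}=\infty.$$

If the difficulties are bounded, (5) gives $\Lambda_J\ge cJ$ for a constant $c>0$. Theorem 1(c) then extends the $\sqrt J$ rate of Yang et al. to all adaptive methods, uniformly.

Their conclusion for the mode under a log-concave prior also holds almost surely. The posterior density is then unimodal, so a mode farther than $3\varepsilon$ from $\theta_0$ would leave mass at most $1/2$ within $\varepsilon$ of $\theta_0$.

## 4 Consistency of the Decision-Theoretical Method

Call the bank *separating* if, for all $s<t$ in $\Theta$, some item has $p_b(s)<p_b(t)$. If this fails, two abilities generate the same data under every method, and consistent estimation is impossible. For greedy methods, this necessary condition is also sufficient.

**Theorem 3.** *Suppose the bank is separating, the prior has finite variance, and the method is greedy. Then, for every $\theta_0\in\Theta$,*
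$$\int(\theta-\theta_0)^2\,\Pi_J(d\theta)\longrightarrow0\qquad P_{\theta_0}\text{-almost surely}.$$
*In particular, the posterior mean and median are strongly consistent at every ability.*

The difficulty is that a test might ask forever whether $\theta$ lies above or below $\theta_0$, receive conflicting answers, and learn nothing else. Section 5 shows that this can happen for nearly greedy methods.

We need two lemmas, proved in the Appendix. Write $\mu_k\Rightarrow_2\mu$ if $\mu_k\Rightarrow\mu$ and $\theta^2$ is uniformly integrable under the probability measures $\mu_k$.

**Lemma 3.** *Let $\mu_k\Rightarrow_2\mu$ on $\Theta$.*

*(a) If the bank is separating and $\mu$ is not a point mass, then $\liminf_k\Gamma(\mu_k,p_b)>0$ for some $b$.*

*(b) If curves $q_k$ satisfy $\operatorname{Cov}_{\mu_k}(\theta,q_k)\to0$, then $\Gamma(\mu_k,q_k)\to0$.*

**Lemma 4.** *Suppose the prior has finite variance and $\theta_0<\sup\Theta$. Let $\Pi_J^+=\Pi_J(\,\cdot\mid\theta>\theta_0)$. Under any selection method, the following hold almost surely.*

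*(a) $\Pi_J^+\Rightarrow_2\Pi^+$ for a probability measure $\Pi^+$ whose support contains $\theta_0$.*

*(b) $\operatorname{Cov}_{\Pi_J^+}(\theta,p_{J+1})\to0$.*

*(c) $\liminf_J\{p_{J+1}(\theta)-\Pi_J^+(p_{J+1})\}\ge0$ for all $\theta>\theta_0$ in $\Theta$.*

*Proof of Theorem 3.* We distinguish three cases.

**Case 1: $\theta_0$ is an atom of the prior.** We use the familiar argument under the joint law in which $\theta\sim\Pi$ (compare Kujala, 2016; Bect et al., 2019). The posterior means form an $L^2$-bounded martingale whose increments have conditional variances $\Gamma(\Pi_J,p_{J+1})$. These are almost surely summable, so $\Gamma_J^*\to0$.

By martingale convergence, $\Pi_J\Rightarrow_2\Pi_\infty$, the conditional law of $\theta$ given all the data. Lemma 3(a) shows that $\Pi_\infty$ is a point mass, necessarily at $\theta$. Conditioning on the positive-probability event $\{\theta=\theta_0\}$ proves the claim.

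**Case 2: $\theta_0$ is an endpoint and not an atom.** Say $\theta_0=\min\Theta$, so that $\Pi_J=\Pi_J^+$. Lemmas 4(b) and 3(b), together with (3), give $\Gamma_J^*\to0$. Lemmas 3(a) and 4(a) then give $\Pi^+=\delta_{\theta_0}$.

**Case 3: $\theta_0$ is interior and not an atom.** Define $\Pi_J^-$ and $\Pi^-$ by reflection, and let $w_J=\Pi_J(\theta>\theta_0)$. We show that almost surely
$$\Pi^-\ne\delta_{\theta_0}\quad\text{implies}\quad w_J\to1. \tag{6}$$
By reflection, $\Pi^+\ne\delta_{\theta_0}$ then implies $w_J\to0$. Each side therefore either collapses to $\theta_0$ or loses all its weight, and the theorem follows by uniform integrability.

Lévy's conditional Borel–Cantelli lemma states that events $E_{J+1}\in\mathcal F_{J+1}$ almost surely occur infinitely often on $\{\sum_JP(E_{J+1}\mid\mathcal F_J)=\infty\}$. Fix a sample path on which this holds for $E_{J+1}=\{w_{J+1}<\rho\}$ and every rational $\rho$, and on which Lemma 4 holds on both sides. Suppose, contrary to (6), that $\Pi^-\ne\delta_{\theta_0}$ and $w_*:=\liminf_Jw_J<1$.

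Let $\Delta_J=\Pi_J^+(\theta)-\Pi_J^-(\theta)$, which converges to some $\Delta>0$. For any curve $p$,
$$\begin{aligned}\operatorname{Cov}_{\Pi_J}(\theta,p)={}&w_J(1-w_J)\Delta_J\{\Pi_J^+(p)-\Pi_J^-(p)\}\\&+w_J\operatorname{Cov}_{\Pi_J^+}(\theta,p)+(1-w_J)\operatorname{Cov}_{\Pi_J^-}(\theta,p).\end{aligned} \tag{7}$$
The last two terms are nonnegative by monotonicity. For $p=p_{J+1}$, they tend to zero by Lemma 4(b).

Put $a_J=\Pi_J^-(p_{J+1})$ and $c_J=\Pi_J^+(p_{J+1})$, so that $a_J\le p_{J+1}(\theta_0)\le c_J$. Let $e_J=1-\Pi_J(p_{J+1})$. Bayes' formula reads
$$w_{J+1}=\frac{w_Jc_J}{1-e_J}\ \text{ if }X_{J+1}=1,\qquad w_{J+1}=\frac{w_J(1-c_J)}{e_J}\ \text{ if }X_{J+1}=0. \tag{8}$$

A *cluster point* will mean a subsequential limit $(w,a,c)$ of $(w_J,a_J,c_J)$. For $0\le a<c\le1$, define
$$Q(w;a,c)=\Big(\frac a{c-a}+w\Big)\Big(\frac{1-c}{c-a}+1-w\Big).$$
This equals $\bar p(1-\bar p)/(c-a)^2$ with $\bar p=(1-w)a+wc$. It is nondecreasing in $a$ and nonincreasing in $c$.

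*Step 1: the gain of the selected item.* Let $(w,a,c)$ be a cluster point with $w<1$. Along its subsequence, $\Pi_J\Rightarrow_2(1-w)\Pi^-+w\Pi^+$, which is not a point mass. By Lemma 3 and (3), $\operatorname{Cov}_{\Pi_J}(\theta,p_{J+1})$ cannot tend to zero. By (7), its limit is $w(1-w)\Delta(c-a)$. Hence $w>0$, $a<c$, and
$$\Gamma(\Pi_J,p_{J+1})\to\frac{\Delta^2w^2(1-w)^2}{Q(w;a,c)} \tag{9}$$
along the subsequence. In particular, $w_*>0$.

*Step 2: items selected late are competitors at every time.* Let $(w',a',c')$ be any cluster point with $a'<c'$, and let $q_k$ be the curves selected along its subsequence. By Lemma 4(c), $\liminf_kq_k\ge c'$ above $\theta_0$ and $\limsup_kq_k\le a'$ below $\theta_0$. For each fixed $J$, Fatou's lemma gives $\liminf_k\Pi_J^+(q_k)\ge c'$ and $\limsup_k\Pi_J^-(q_k)\le a'$. Every $q_k$ belongs to the bank, so (7) yields
$$\Gamma_J^*\ge\frac{\Delta_J^2w_J^2(1-w_J)^2}{Q(w_J;a',c')}\qquad\text{for every }J. \tag{10}$$
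Combining (3), (9), and (10), every cluster point $(w,a,c)$ with $w<1$ satisfies
$$Q(w;a,c)\le Q(w;a',c'). \tag{11}$$

*Step 3: every cluster point with $w<1$ has $c=1$.* First suppose $w=w_*$ and $c<1$. Along the subsequence, a wrong response has conditional probability at least $1-c_J\to1-c>0$. By (8), the weight it would produce tends to
$$\frac{w_*(1-c)}{1-c+(1-w_*)(c-a)}<w_*.$$
Lévy's lemma gives $w_J<\rho$ infinitely often for some rational $\rho<w_*$, which is impossible. Thus $c=1$ when $w=w_*$. Fix one such cluster point $(w_*,a_*,1)$, where $a_*<1$ by Step 1.

Now suppose $w_*<w<1$. The function $f(z)=Q(z;a,c)-Q(z;a_*,1)$ is affine, because the quadratic terms cancel. By (11), $f(w_*)\ge0\ge f(w)$, so $f(1)\le0$. But $f(1)=c(1-c)/(c-a)^2$ and $c>0$. Hence $c=1$.

*Step 4: the weight cannot return to $w_*$.* Choose a subsequence along which $w_{J+1}\to w_*$, $(w_J,a_J,c_J)\to(w,a,c)$, and $X_{J+1}$ is constant.

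If $w<1$, then $a<c=1$. By (8), $w_{J+1}$ tends either to $0$ or to $w/(w+(1-w)a)>w\ge w_*$. Neither limit equals $w_*$.

So $w=1$. A correct response cannot lower the weight, so $X_{J+1}=0$. The identity $1-w_{J+1}=(1-w_J)(1-a_J)/e_J$ gives
$$\frac{e_J}{1-w_J}\to\frac{1-a}{1-w_*}.$$
Thus $e_J\to0$, and $c=1$ because $e_J\ge w_J(1-c_J)$. The drop in the posterior mean from time $J$ to time $J+1$ tends to $(1-w_*)\Delta$. The second formula in (2), and (10) applied to $(w_*,a_*,1)$, now give
$$\frac{\Gamma(\Pi_J,p_{J+1})}{1-w_J}\to(1-a)(1-w_*)\Delta^2,\qquad\liminf\frac{\Gamma_J^*}{1-w_J}\ge(1-a_*)\Delta^2.$$
By (3), $(1-a)(1-w_*)\ge1-a_*>0$. Since $w_*>0$, this forces $a<a_*$.

However, (11) applied to the cluster points $(w_*,a_*,1)$ and $(1,a,1)$ gives $Q(w_*;a_*,1)\le Q(w_*;a,1)$, which means $a_*\le a$. This contradiction proves (6). ∎

For regular banks, consistency comes with a rate, still without bounds on abilities or difficulties.

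**Corollary 1.** *Under the conditions of Theorem 3, suppose the bank is regular. Then $i_{B_J}(\theta_0)\to\sup_bi_b(\theta_0)$ almost surely. If the prior also satisfies the density condition of Theorem 1(c), then $\Pi_J(|\theta-\theta_0|\ge M_J/\sqrt J)\to0$ in probability for every $M_J\to\infty$.*

The proof is in the Appendix.

## 5 Counterexamples

The argument in Case 1 gives consistency at prior-almost every ability even if $\gamma_J$ in (3) is a fixed positive constant. The next result, proved in the Appendix, shows that the exceptional set can then be nonempty. It also shows that Theorem 3 depends on the choice of criterion.

**Proposition 1.** *Let $\Theta=\mathbb R$, $\Pi=N(0,1)$, and $\theta_0=0$. For each of the following requirements, there are a separating bank and a method meeting it under which $\Pi_J\not\Rightarrow\delta_0$ with probability at least $1/2$.*

*(a) All curves have the form (1), and $\Gamma(\Pi_J,p_{J+1})\ge\gamma\Gamma_J^*$ for all $J$, where $\gamma\in(0,1)$ is any prescribed constant.*

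*(b) The selected item attains a fraction tending to one of the supremum, over the bank, of the posterior mutual information between ability and response.*

## 6 Concluding Remarks

Minimizing the expected posterior variance recovers every ability from every monotone bank that identifies it. For arbitrary selection methods, monotonicity yields finite-sample contraction, and in regular banks divergence of the test information is the exact condition for consistency.

The results concern binary responses, one latent trait, and known curves. Theorem 3 also assumes that item types can be reused, whereas Theorems 1 and 2 allow any exposure constraints. We have not determined the rate of the greedy method in banks that are not regular.

## Appendix: Proofs

### Proof of Lemma 3

(a) Choose $s<t$ in $\Theta$ with $\mu(\theta<s)>0$ and $\mu(\theta>t)>0$, and an item with $p_b(s)<p_b(t)$. By monotonicity,
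$$\begin{aligned}\operatorname{Cov}_{\mu_k}(\theta,p_b)&=\iint_{x<y}(y-x)(p_b(y)-p_b(x))\,\mu_k(dx)\mu_k(dy)\\&\ge(t-s)(p_b(t)-p_b(s))\,\mu_k(\theta<s)\,\mu_k(\theta>t).\end{aligned}$$
The right side has positive lower limit by the portmanteau theorem, and $\Gamma\ge4\operatorname{Cov}^2$.

(b) Passing to subsequences, assume $\mu_k(q_k)$ converges. If the limit lies in $(0,1)$, the claim is immediate. If it is $0$, let $m_k$ be the mean of $\mu_k$. The Cauchy–Schwarz inequality gives
$$\Gamma(\mu_k,q_k)\le\frac{\mu_k((\theta-m_k)^2q_k)}{1-\mu_k(q_k)},$$
which tends to zero by uniform integrability. If the limit is $1$, apply the same bound to $1-q_k$. ∎

### Proof of Lemma 4

(a) For rational $s\in(\theta_0,\sup\Theta)$, Lemma 1 with $t=s$ shows that
$$R_J(s)=\frac{\Pi_J((s,\infty))}{\Pi_J((\theta_0,s])}$$
has a finite limit. Hence $\Pi_J^+((\theta_0,s])=1/(1+R_J(s))$ has a positive limit.

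Fix one such $s$. For $T\ge s$, the process
$$S_J(T)=\frac{\Pi_J((1+\theta^2)1_{\{\theta>T\}})}{\Pi_J((\theta_0,s])}$$
is a supermartingale, possibly zero, and $S_0(T)\to0$ as $T\to\infty$. By Ville's inequality and monotonicity in $T$, $\sup_JS_J(T)\to0$ almost surely. Since $\Pi_J^+((1+\theta^2)1_{\{\theta>T\}})\le S_J(T)$, we obtain tightness and uniform integrability.

The distribution functions converge on a dense set, so $\Pi_J^+\Rightarrow_2\Pi^+$ for some $\Pi^+$. The portmanteau theorem gives $\Pi^+([\theta_0,s])>0$ for all $s>\theta_0$.

(b) and (c). First suppose $\Pi^+=\delta_{\theta_0}$. The variance of $\Pi_J^+$ tends to zero, which gives (b). Part (c) follows from $\Pi_J^+(p_{J+1})\le p_{J+1}(\theta)+\Pi_J^+((\theta,\infty))$.

Otherwise, $\lim_JR_J(s)>0$ for some rational $s$. The second supermartingale in Lemma 1 has a bounded path, so $\sum_jd(u_j,v_j)<\infty$. By (4), $v_j-u_j\to0$. Splitting the integral at $s$ gives
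$$\Pi_J^+(|p_{J+1}-p_{J+1}(s)|)\le(p_{J+1}(s)-u_{J+1})+(v_{J+1}-p_{J+1}(s))\to0.$$
Consequently $\eta_J:=\Pi_J^+(|p_{J+1}-\Pi_J^+(p_{J+1})|)\to0$. The variance of $p_{J+1}$ under $\Pi_J^+$ is at most $\eta_J$, so the Cauchy–Schwarz inequality gives (b). Finally, monotonicity gives
$$\{\Pi_J^+(p_{J+1})-p_{J+1}(\theta)\}\,\Pi_J^+((\theta_0,\theta])\le\eta_J.$$
The second factor has positive lower limit, which proves (c). ∎

### Proof of Corollary 1

Let $m_J$ and $V_J$ be the posterior mean and variance. By Theorems 3 and 2, almost surely $m_J\to\theta_0$, $V_J\to0$, and $I_J\to\infty$. The estimates below are pathwise.

Fix $\varepsilon>0$, and let $N=\{|\theta-\theta_0|<\varepsilon\}$ and $T_J=\Pi_J((\theta-m_J)^21_{N^c})$. Apply Lemma 1 with $\mu=\Pi$ on $[\theta_0,\theta_0+\varepsilon/2]$ and $\nu=(1+\theta^2)\Pi$ on $[\theta_0+\varepsilon,\infty)$, unless this tail has no mass. With (5) and reflection, this gives $T_J=O(e^{-cI_J})$ for some $c>0$.

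For small $\delta$, let $A=\{\delta/2\le|\theta-\theta_0|\le\delta\}$. Eventually $V_J\ge(\delta/4)^2\Pi_J(A)$. If $2\delta^2e^{4K\delta}<c$, Lemma 2 therefore yields $T_J=o(V_J^2)$.

For a curve $p$ in the bank, put $\bar p=\Pi_J(p)$ and write
$$\operatorname{Cov}_{\Pi_J}(\theta,p)=\int(\theta-m_J)(p(\theta)-p(m_J))\,d\Pi_J.$$
The integrand is nonnegative. Once $m_J\in N$, the integral over $N$ is within a factor $e^{K\varepsilon}$ of $p'(\theta_0)(V_J-T_J)$.

Regularity gives $\bar p\ge e^{-K\varepsilon}p(\theta_0)\Pi_J(N)$ and $p(m_J)\le e^{K\varepsilon}p(\theta_0)$, and likewise for $1-p$. Hence, uniformly over the bank,
$$\Pi_J((p-p(m_J))^2)\le\min\{\bar p+p(m_J),\ 2-\bar p-p(m_J)\}=O(\bar p(1-\bar p)).$$
By the Cauchy–Schwarz inequality, the integral over $N^c$ is $o(V_J)\sqrt{\bar p(1-\bar p)}$. Thus, uniformly in $b$,
$$\sqrt{\Gamma(\Pi_J,p_b)}/V_J\le(1+o(1))\,e^{2K\varepsilon}\sqrt{i_b(\theta_0)}+o(1).$$

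For fixed $b$, we have $\bar p\to p_b(\theta_0)$, so the lower limit of the left side is at least $e^{-K\varepsilon}\sqrt{i_b(\theta_0)}$. By (3), $\liminf_Ji_{B_J}(\theta_0)\ge e^{-6K\varepsilon}i_b(\theta_0)$. Letting $\varepsilon\downarrow0$ along a sequence and taking the supremum over $b$ proves the first claim.

By (5), there is now a constant $c'>0$ with $P(\Lambda_J\ge c'J)\to1$. Apply Theorem 1(c) with $\lambda=c'J$, and let first $J$ and then $M$ tend to infinity. ∎

### Proof of Proposition 1

**(a)** For $q\in(0,1)$ and integers $k\ge k_0$, let the bank consist of the curves
$$f_k(\theta)=1-q+q\,G(k^2\theta+k),\qquad g_k(\theta)=q\,G(k^2\theta-k).$$
They are strictly increasing, so the bank is separating. For a signed measure $\sigma$, put $\|\sigma\|=\int(1+\theta^2)\,d|\sigma|$.

Both logistic factors tend to $1_{\{\theta>0\}}$ for $\theta\ne0$. Under $\Pi$, this indicator has mean $1/2$ and covariance $(2\pi)^{-1/2}$ with $\theta$. By (2), both $\Gamma(\mu,f_k)/q$ and $\Gamma(\mu,g_k)/q$ tend to $1/\pi$ as $k\to\infty$, $q\to0$, and $\|\mu-\Pi\|\to0$ jointly. We can therefore fix $k_0$ and $\eta\in(0,1/2)$ so that, whenever $q\le\eta$ and $\|\mu-\Pi\|\le\eta$, every item attains at least $\gamma$ times the supremum of the gains.

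The function $h_k=f_k(1-g_k)/(1-q)$ is bounded by $1/(1-q)$ and tends to $1$ for $\theta\ne0$. By dominated convergence, we can successively choose $k_m\ge\max(k_0,m+2)$ so that $F_m=\prod_{j\le m}h_{k_j}$, with $F_0=1$, satisfies
$$\|(F_m-F_{m-1})\Pi\|\le q2^{-m}.$$

Administer $f_{k_1},g_{k_1},f_{k_2},g_{k_2},\dots$ as long as the responses are $1,0,1,0,\dots$. After any deviation, always choose the first item in a fixed enumeration whose gain is at least $\gamma\Gamma_J^*$.

On the alternating path, the posterior is proportional to $F_m\Pi$ or to $f_{k_{m+1}}F_m\Pi$. Both measures are within $3q$ of $\Pi$. For small $q$, the normalized posteriors thus satisfy $\|\Pi_J-\Pi\|\le\eta$ for all $J$. The method meets the requirement, and the posterior does not concentrate on this path. The path has probability
$$\prod_m(1-qG(-k_m))^2\ge1-2\sum_me^{-k_m}>\tfrac12.$$

**(b)** Let $q\in(0,1/4]$. For $\varepsilon\in(0,q)$ and $z\in\mathbb R$, the bank contains
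$$f_\varepsilon=\tfrac12\,1_{\{\theta<0\}}+(1-\varepsilon)1_{\{\theta\ge0\}},\qquad g_{z,\varepsilon}=\varepsilon\,1_{\{\theta\le z\}}+q\,1_{\{\theta>z\}}.$$
It is separating. Let $H$ be the binary entropy and $n_J=\Pi_J(\theta<0)$.

A response with $\varepsilon>0$ can be obtained by adding noise to the corresponding response with $\varepsilon=0$. The supremum of the mutual information over $\varepsilon$ is therefore its limit as $\varepsilon\downarrow0$. For the $f$-items this supremum is $\psi(n_J)$, where $\psi(n)=H(n/2)-n\log2$. For the $g$-items, optimizing also over $y=\Pi_J(\theta>z)$ gives
$$\psi_0=\max_{0\le y\le1}\{H(qy)-yH(q)\}>0,\qquad\text{attained at }y_q=\frac1{q(1+e^{H(q)/q})}.$$

As $q\to0$, we have $\psi_0\to0$ and $y_q\to1/e$. The function $\psi$ is continuous, vanishes at $0$, and is positive on $(0,1)$. Fix $q$ so that $y_q<1/2$ and $\psi>\psi_0$ on $[1/4,1/2]$. Then fix $\rho\in(0,1/4)$ with $\psi<\psi_0$ on $[0,\rho]$.

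At time $J\ge0$, choose $f_\varepsilon$ if $\psi(n_J)\ge\psi_0$. Otherwise choose $g_{z,\varepsilon}$ with $\Pi_J(\theta>z)=y_q$. Take $\varepsilon\le2^{-J-2}$ small enough to attain the fraction $1-1/(J+2)$ of the supremum.

Consider the event that all $f$-items are answered correctly and all $g$-items incorrectly. On it, $n_J\in[\rho/2,1/2]$ for all $J$, by induction from $n_0=1/2$:

- If an $f$-item is chosen, then $n_J>\rho$ and $n_{J+1}\in[n_J/2,\,n_J]$.
- If a $g$-item is chosen, then $n_J<1/4$ and $z>0$, so $n_{J+1}\in[n_J,\,n_J/(1-q)]$.

At $\theta_0=0$, each prescribed response has conditional probability $1-\varepsilon$. The event thus has probability at least $1-\sum_{J\ge0}2^{-J-2}=1/2$. On it the likelihood is constant on $(-\infty,0)$, so for every $J$,
$$\Pi_J(\theta<-1)=2n_J\,\Pi(\theta<-1)\ge\rho\,\Pi(\theta<-1)>0.\qquad∎$$
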